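\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,hmargin=2.7cm,vmargin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{rem*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\CalR}{\mathcal{R}}
\newcommand{\CalD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\partial}
\newcommand{\delbar}{\bar{\partial}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Universal approximation by complex-valued neural networks\\ with only one wide layer}
\author{Claude}
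\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voigtlaender discovered that for certain activation functions $\sigma:\CC\to\CC$, all of them polyharmonic, complex-valued neural networks are universal with two hidden layers but not with one. We ask how much of the second layer is needed. For input dimension $d\ge2$, we determine \emph{all} continuous $\sigma$ for which a second layer of bounded width suffices, the bound being independent of the target function and of the accuracy. This is the case if and only if $\sigma$ is not a polynomial in $z,\bar z$ and neither $\sigma$ nor $\bar\sigma$ is the sum of an entire function and a polynomial in $\bar z$. For every other continuous activation function that is universal at some fixed depth, such as $e^z+\bar z$, exactly two layers of bounded width are needed after the first. If logarithmically many such layers are allowed, width $O(d)$ suffices, and this order is optimal for harmonic $\sigma$. The proofs rest on a fact of independent interest: every continuous function on $\CC^d$ is a locally uniform limit of sums $f_1\overline{g_1}+\dots+f_M\overline{g_M}$ with entire $f_j,g_j$ and with $M$ depending only on $d$.
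\end{abstract}

\section{Introduction}

For real-valued networks of unrestricted width, depth has no influence on universality. A continuous activation function that is not a polynomial is universal with a single hidden layer \cite{LLPS}, and a polynomial is universal at no fixed depth. Complex-valued networks, in which a function $\sigma:\CC\to\CC$ alternates with complex-affine maps, behave differently. For continuous $\sigma$, Voigtlaender \cite[Theorems 1.3 and 1.4]{V} proved the following.
\begin{enumerate}[label=(V\arabic*)]
\item Networks with one hidden layer are universal if and only if $\sigma$ is not polyharmonic.
\item Networks with a fixed number $L\ge2$ of hidden layers are universal if and only if $\sigma$ is not a polynomial in $z,\bar z$, not holomorphic, and not antiholomorphic.
\end{enumerate}
Here $\sigma$ is \emph{polyharmonic} if it is smooth and $\Delta^m\sigma\equiv0$ for some $m\in\N$. Let us call $\sigma$ \emph{critical} if it lies in the gap between these statements: it is polyharmonic, but it is not a polynomial in $z,\bar z$, not holomorphic, and not antiholomorphic. Examples are
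\[
 \Re e^z,\qquad \bar z\,e^z,\qquad e^z+|z|^2,\qquad e^z+\bar z .
\]
For a critical activation function, the second hidden layer is indispensable. This article is concerned with the question of \emph{how many neurons it has to contain}. Must their number grow with the accuracy, as the number of neurons in the first layer may?

There are good reasons to expect so. However wide the first layer is, its outputs solve a fixed elliptic equation. A bounded number of further neurons can do little more than form a bounded number of sums, products and compositions of these solutions. The model case is the set
\[
 \CalR_M^d:=\Big\{\sum_{j=1}^M f_j\,\overline{g_j}\ :\ f_j,g_j:\CC^d\to\CC\text{ entire}\Big\}
\]
of functions of \emph{Hermitian rank} at most $M$. Its elements still satisfy a fixed differential equation (see Section~\ref{sec:prelim}), and differential equations are what prevents universality in (V1) and (V2). This time, however, the equation is nonlinear, and it does not survive uniform limits.

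\begin{theorem}\label{thm:rank}
Let $d\in\N$ and
\[
 M_d:=(d+1)\,2^{d+2}.
\]
Every continuous function $\CC^d\to\CC$ is a locally uniform limit of functions in $\CalR^d_{M_d}$. This is false for $\CalR_M^d$ if $M<d$.
\end{theorem}

\begin{proof}
See Section~\ref{sub:rank}.
\end{proof}

\begin{rem*}
Since $4\Re(f\bar g)=|f+g|^2-|f-g|^2$, every real-valued continuous function on $\CC^d$ is a locally uniform limit of differences $|F|^2-|G|^2$, where $F,G:\CC^d\to\CC^{M_d}$ are holomorphic.
\end{rem*}

Theorem~\ref{thm:rank} suggests that a second layer of bounded width might always be enough. This turns out to be true for the first three of the four examples above, and false for the last.

\subsection{The results in a nutshell}

For $n_1,\dots,n_L\in\N\cup\{\infty\}$, let $\NN_\sigma^d(n_1,\dots,n_L)$ be the set of all functions
\begin{equation}\label{eq:network}
 T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_0 .
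\end{equation}
Here $\sigma$ acts on each component, the maps $T_\ell:\CC^{N_\ell}\to\CC^{N_{\ell+1}}$ are complex-affine, $N_0=d$, $N_{L+1}=1$, and $N_1,\dots,N_L$ are positive integers with $N_\ell\le n_\ell$. Thus $\infty$ marks a layer of finite but unrestricted width. A set of functions on $\CC^d$ is \emph{universal} if every continuous function $\CC^d\to\CC$ is a locally uniform limit of its elements.

The first main result characterizes the activation functions for which the second of two hidden layers can be kept bounded.

\begin{theorem}\label{thm:two}
Let $\sigma:\CC\to\CC$ be continuous and let $d\ge2$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\NN_\sigma^d(\infty,n)$ is universal for some $n\in\N$.
\item $\NN_\sigma^d(\infty,8M_d)$ is universal.
\item The function $\sigma$ is of neither of the following forms:
 \begin{enumerate}[label=\alph*)]
 \item a polynomial in $z$ and $\bar z$;
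 \item $g+\bar p$ or $\bar g+p$, where $g$ is entire and $p\in\CC[z]$.
 \end{enumerate}
\end{enumerate}
The implication (iii)$\Rightarrow$(ii) also holds for $d=1$.
\end{theorem}

\begin{rem*}
The exceptions in (V2) consist of a) together with the case $p=0$ of b). Unlike in (V1) and (V2), the input dimension matters: for $d=1$, some functions of the form b) satisfy (i) and others do not; see Example~\ref{ex:one}.
\end{rem*}

The number $8M_d$ serves for all accuracies at once. A much smaller second layer suffices if the relative accuracy is prescribed, or if the error is measured in the mean. No smoothness of the target is required for this.

\begin{theorem}\label{thm:small}
Let $d\in\N$, and let $\sigma$ be continuous and satisfy condition (iii) above.
\begin{enumerate}[label=\alph*)]
\item For every compact $K\subset\CC^d$, every $f\in C(K)$ and every $k\in\N$, there is a network $\Phi\in\NN_\sigma^d(\infty,160\,dk)$ with $\|f-\Phi\|_K\le2^{-k}\|f\|_K$.
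\item The set $\NN_\sigma^d(\infty,32)$ is dense in $L^p(\mu)$ for every $p\in[1,\infty)$ and every finite Borel measure $\mu$ on $\CC^d$ with compact support.
\end{enumerate}
\end{theorem}

The last theorem concerns deeper networks in which only the first layer is wide. It shows that the new exceptions in Theorem~\ref{thm:two} disappear as soon as a third hidden layer is allowed.

\begin{theorem}\label{thm:deep}
Let $d\in\N$ and let $\sigma$ be critical. Then both
\[
 \NN_\sigma^d(\infty,4M_d,8M_d)
 \qquad\text{and}\qquad
 \NN_\sigma^d\big(\infty,\underbrace{48d+32,\dots,48d+32}_{\lceil\log_2d\rceil+3\text{ times}}\big)
\]
are universal.

Conversely, let $\sigma$ be harmonic, let $n<d/2$, and let $f(z)=1-2|z|^2$. Then every network $\Phi\in\NN_\sigma^d(\infty,n,\infty,\dots,\infty)$, with any number $L\ge2$ of hidden layers, satisfies $\|f-\Phi\|_{B}\ge\|f\|_B=1$ on the closed unit ball $B\subset\CC^d$.
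\end{theorem}

\begin{rem*}
For $\sigma(z)=e^z+\bar z$, two wide hidden layers are universal, but exactly three hidden layers are needed if only the first may be wide. For critical harmonic $\sigma$, the widths in Theorem~\ref{thm:small}\,a) (for fixed $k$) and in the second class of Theorem~\ref{thm:deep} have the optimal order in $d$.

We do not determine the least $n$ in Theorem~\ref{thm:two}\,(i). For harmonic $\sigma$ satisfying (iii), it lies between $d/2$ and $8M_d$. We also make no claim about the width of the first layer or the size of the weights.
\end{rem*}

\subsection{Related work}

\paragraph{Universality of complex-valued networks}
The starting point of this article is \cite{V}, where no layer is subject to a width restriction. Geuchen, Jahn and Matt \cite{GJM}, extending the real theory of Kidger and Lyons \cite{KL}, characterized universality for networks of bounded width and unbounded depth. In both works, the number of neurons outside the first layer is allowed to grow with the accuracy. Geuchen and Voigtlaender \cite{GV} obtained approximation rates for shallow networks; their hypotheses necessarily exclude critical activation functions. Park and Wojtowytsch \cite{PW} studied the approximation of holomorphic and harmonic functions by networks with analytic activation functions. We are not aware of any earlier universality result for a critical activation function with a bounded number of neurons outside the first layer.

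From \cite{V} we use the extraction of monomials by Wirtinger derivatives. The small networks for the identity, conjugation and multiplication in Lemma~\ref{lem:blocks} follow \cite[Propositions 3.1--3.3]{GJM}, except that we multiply with eight neurons instead of twelve.

\paragraph{Networks of fixed size}
Using Kolmogorov's superposition theorem \cite{K}, Maiorov and Pinkus \cite{MP} constructed a real activation function for which networks of a fixed size are universal; see \cite{CWW} for recent optimal neuron counts. Such results depend on specially designed activation functions, whereas $\sigma$ is given in our setting. The superposition theorem does not apply here, since its inner functions cannot be approximated by a polyharmonic first layer. We do borrow Kolmogorov's device of several shifted grids whose gaps have no common point. Shifted grids combined with partitions of unity are also familiar from the theory of deep ReLU networks \cite{Y}.

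\paragraph{Hermitian rank and uniform algebras}
Lower bounds for the Hermitian rank are an important tool in CR geometry, beginning with Huang's lemma \cite{H}. D'Angelo and Lebl \cite{DL} showed, for example, that every nonzero polynomial multiple of $(1+|z|^2)^m$ has rank at least $\binom{d+m}{m}$. These results concern exact identities. Uniform approximation by algebras generated by holomorphic and pluriharmonic functions is a classical subject \cite{B,I}, but there the number of products is unrestricted. We have not found Theorem~\ref{thm:rank} in the literature, even for $d=1$.

\subsection{Structure of this article}

Section~\ref{sec:prelim} collects elementary facts about Wirtinger derivatives and the Hermitian rank. Section~\ref{sec:ideas} explains the arguments informally. The proofs are in Section~\ref{sec:proofs}, which treats first the Hermitian rank, then sufficiency and necessity for two hidden layers, and then deeper networks. A lemma that is needed only for non-polyharmonic activation functions is proved in the appendix.

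\subsection{Notation}

We write $|z|$ for the Euclidean norm, $C(K)$ for the space of continuous complex-valued functions on $K$, and $\|f\|_K=\sup_K|f|$. Smoothness refers to real variables, and $\Im z$ is taken componentwise.

Fix a continuous $\sigma$. A continuous map $F:\CC^r\to\CC^s$ is \emph{$(n_1,\dots,n_L)$-approximable} if it is a locally uniform limit of maps \eqref{eq:network} with $N_0=r$, $N_{L+1}=s$ and $N_\ell\le n_\ell$. This property is preserved under locally uniform limits and under composition with complex-affine maps on either side. If two approximable maps of the same depth are computed in parallel, the widths add. If two approximable maps are composed, the lists of widths are concatenated, because composition of continuous maps respects locally uniform convergence. We use these rules without further comment.

\section{Wirtinger derivatives and the Hermitian rank}\label{sec:prelim}

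Let $\del=\frac12(\frac{\partial}{\partial x}-i\frac{\partial}{\partial y})$ and $\delbar=\frac12(\frac{\partial}{\partial x}+i\frac{\partial}{\partial y})$, so that $\Delta=4\del\delbar$. On $\CC^d$, the symbols $\del_k$ and $\delbar_k$ denote these operators in the variable $z_k$, and $\delbar^\beta=\delbar_1^{\beta_1}\cdots\delbar_d^{\beta_d}$. For smooth $\sigma$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
\begin{split}
 \sigma(b+w)={}&\sigma(b)+\del\sigma(b)\,w+\delbar\sigma(b)\,\bar w\\
 &+\tfrac12\del^2\sigma(b)\,w^2+\del\delbar\sigma(b)\,|w|^2+\tfrac12\delbar^2\sigma(b)\,\bar w^2+O(|w|^3).
\end{split}
\end{equation}
If $\del^m\sigma\equiv0\equiv\delbar^\ell\sigma$, then all derivatives of order $m+\ell$ vanish. Hence a smooth $\sigma$ that is not a polynomial in $z,\bar z$ satisfies
\begin{equation}\label{eq:alternative}
 \del^m\sigma\not\equiv0\ \text{ for all }m,
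 \qquad\text{or}\qquad
 \delbar^m\sigma\not\equiv0\ \text{ for all }m .
\end{equation}
The harmonic functions $\CC\to\CC$ are the functions $g+\bar h$ with $g,h$ entire.

Directly from the definition, $\CalR_M^d+\CalR_N^d\subset\CalR^d_{M+N}$ and $\CalR_M^d\cdot\CalR_N^d\subset\CalR^d_{MN}$. For entire $h$ we have
\begin{equation}\label{eq:unimodular}
 e^{i\Re h}=e^{ih/2}\cdot\overline{e^{-ih/2}}\in\CalR_1^d ,
 \qquad\text{and hence}\qquad \cos(\Re h)\in\CalR_2^d .
\end{equation}
Thus there are many \emph{bounded} functions of small rank.

If $F=\sum_{j=1}^Mf_j\overline{g_j}$, then $\del_1^a\delbar_1^bF=\sum_j\del_1^af_j\cdot\overline{\del_1^bg_j}$. Consequently,
\[
 \det\big(\del_1^a\delbar_1^bF\big)_{a,b=0}^M\equiv0\qquad\text{for all }F\in\CalR_M^d .
\]
This is the equation mentioned in the introduction. The function $e^{|z|^2}$ violates it at the origin, so no set $\CalR_M^d$ is dense in the $C^\infty$ topology.

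\section{The main proof ideas}\label{sec:ideas}

\paragraph{Approximating with bounded rank:}
Cut $\CC^d$ along closely spaced hyperplanes $\Im z_k=\mathrm{const}$, and remove thin walls around them. By Runge's theorem, a holomorphic polynomial can approximate a given continuous function off the walls. Inside the walls it will in general be enormous. Passing to $\cos(\Re h)$ repairs this at the cost of rank two: the approximant is still wrong in the walls, but it is bounded there.

A bounded error can be removed by a factor that vanishes on the hyperplanes, provided that the walls are thin enough. There is a partition of unity made of $d+1$ such factors, belonging to $d+1$ shifted systems of hyperplanes, whose rank does not depend on the spacing.

\paragraph{Proving sufficiency:}
For critical $\sigma$, the wide layer supplies all entire functions, or all their conjugates. One further layer can form $f\bar g$ in two situations. If $\del\delbar\sigma\not\equiv0$, it can conjugate and multiply at the same time. If the wide layer supplies both $f$ and $\bar g$, it only has to multiply. The critical functions for which both methods fail are exactly those of the form b).

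\paragraph{Proving necessity:}
For $\sigma=g+\bar p$, a neuron of the second layer depends on $\bar z$, up to a harmless term, only through one polynomial of bounded degree. If $d\ge2$, counting dimensions shows that each network then satisfies a \emph{linear} differential equation. The equation depends on the network, but it ranges over a compact family. Therefore, limits of networks satisfy such an equation as well.

\section{Proofs}\label{sec:proofs}

\subsection{Approximation by functions of bounded Hermitian rank}\label{sub:rank}

For a compact set $K\subset\CC^d$, a frequency $\nu\in\N$, a number $\omega\in\CC$ with $|\omega|=1$, and $\eta>0$, the part of $K$ outside the walls is
\[
 K(\nu,\omega,\eta):=\big\{z\in K\ :\ |1-\omega\,e^{i\nu\Im z_k}|\ge\eta\ \text{ for }k=1,\dots,d\big\}.
\]
In the next two lemmas, it is important that the frequency is chosen before $\omega$ and $\eta$.

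\begin{lemma}\label{lem:runge}
Let $f\in C(K)$ and $\eps>0$. For all sufficiently large $\nu$, the following holds: for every $\omega$ with $|\omega|=1$ and every $\eta>0$, there is a holomorphic polynomial $h$ with $|h-f|\le\eps$ on $K(\nu,\omega,\eta)$.
\end{lemma}

\begin{proof}
Since $\Re z=z-i\Im z$, the Weierstrass theorem gives a holomorphic polynomial $P$ on $\CC^d\times\CC^d$ with $|P(z,\Im z)-f(z)|\le\eps/2$ on $K$. By uniform continuity there is $\tau>0$ such that
\begin{equation}\label{eq:tau}
 |P(z,t)-f(z)|\le\eps\qquad\text{for }z\in K\text{ and }t\in\CC^d\text{ with }\max_k|t_k-\Im z_k|\le\tau .
\end{equation}
Choose $R>0$ with $|z|\le R$ on $K$, and let $\nu\ge4\pi/\tau$.

Given $\omega$ and $\eta$, the set $\{y\in[-R,R]:|1-\omega e^{i\nu y}|\ge\eta\}$ is a finite disjoint union of compact intervals $I_1,\dots,I_r$, some of which may be points. We may assume that it is nonempty. Each $I_s$ has length less than $2\pi/\nu\le\tau/2$. Pick $y_s\in I_s$, and let $X\subset\CC$ be the union of the disjoint rectangles $[-R,R]+iI_s$.

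The set $X$ is compact and has connected complement. The function that equals $y_s$ near the $s$-th rectangle is holomorphic near $X$. By Runge's theorem, it is within $\tau/2$ of a polynomial $\rho$ on $X$. Thus $|\rho(\zeta)-\Im\zeta|\le\tau$ for $\zeta\in X$. Since $K(\nu,\omega,\eta)\subset X^d$, it follows from \eqref{eq:tau} that
$h(z):=P\big(z,\rho(z_1),\dots,\rho(z_d)\big)$ has the required property.
\end{proof}

\begin{lemma}\label{lem:bounded}
Let $f\in C(K)$ with $\|f\|_K\le1$, and let $\eps>0$. There is $\nu\in\N$ such that for every $\omega$ with $|\omega|=1$ and every $\eta>0$, there are holomorphic polynomials $h,\tilde h$ for which
$G:=\cos(\Re h)+i\cos(\Re\tilde h)\in\CalR_4^d$ satisfies
\[
 |G-f|\le\eps\ \text{ on }K(\nu,\omega,\eta)
 \qquad\text{and}\qquad
 |G-f|\le1+\sqrt2\ \text{ on }K .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:runge}, with accuracy $\eps/2$ and a common $\nu$, to $\arccos(\Re f)$ and $\arccos(\Im f)$. The first estimate follows because the cosine is $1$-Lipschitz on $\R$. The second follows from $|G|\le\sqrt2$, and the rank bound from \eqref{eq:unimodular}.
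\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $K\subset\CC^d$ be compact, $f\in C(K)$ and $\eps>0$. By scaling, assume $\|f\|_K\le1$. Choose $\nu$ as in Lemma~\ref{lem:bounded}.

\medskip\noindent
\textbf{Step 1} \emph{(A partition of unity):}
Let $\omega_0,\dots,\omega_d$ be the $(d+1)$-th roots of unity, and set
\[
 E_k(z):=e^{i\nu\Im z_k},\qquad
 \Pi(t):=\prod_{k=1}^d(1-tE_k),\qquad
 A_j:=\frac{\Pi(\omega_j)}{d+1}.
\]
As a polynomial in $t$, the function $\Pi$ has degree $d$ and constant term $1$. Since $\sum_j\omega_j^s=0$ for $1\le s\le d$, we obtain
\[
 A_0+\dots+A_d\equiv1 .
\]
Equation~\eqref{eq:unimodular} with $h=-i\nu z_k$ shows $E_k\in\CalR_1^d$. Hence $A_j\in\CalR^d_{2^d}$.

\medskip\noindent
\textbf{Step 2} \emph{(Hiding the walls):}
Put $\eta:=\eps/2$, let $G_j$ be the function from Lemma~\ref{lem:bounded} for $\omega_j$ and $\eta$, and define
\begin{equation}\label{eq:F}
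 F:=\sum_{j=0}^dA_jG_j\in\CalR^d_{M_d}.
\end{equation}
Fix $z\in K$ and $j$. If $z\in K(\nu,\omega_j,\eta)$, then $|\Pi(\omega_j)|\le2^d$ and $|G_j-f|\le\eps$ at $z$. Otherwise, one factor of $\Pi(\omega_j)$ has modulus less than $\eta$ at $z$, so $|\Pi(\omega_j)|\le2^{d-1}\eta$, while $|G_j-f|\le3$. In both cases $|A_j|\,|G_j-f|\le2^d\eps/(d+1)$ at $z$. Therefore
\[
 \|F-f\|_K=\Big\|\sum_{j=0}^dA_j\,(G_j-f)\Big\|_K\le2^d\eps .
\]
As $K$ and $\eps$ were arbitrary, this proves the first assertion.

\medskip\noindent
\textbf{Step 3} \emph{(Rank less than $d$):}
Let $F=\sum_{j=1}^Mf_j\overline{g_j}$ with $M<d$. The analytic set $Z=\{z:g_j(z)=g_j(0)\text{ for all }j\}$ has positive dimension at each of its points, and $F$ agrees on $Z$ with an entire function. By the maximum principle on analytic sets \cite{C}, there is $z^*\in Z$ with $|z^*|=1$ and $\Re F(z^*)\ge\Re F(0)$. The function $1-2|z|^2$ equals $1$ at $0$ and $-1$ at $z^*$. It therefore differs from $F$ by at least $1$ at one of these points.
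\end{proof}

Omitting the partition of unity gives the estimates behind Theorem~\ref{thm:small}.

\begin{proposition}\label{prop:small}
Let $K\subset\CC^d$ be compact.
\begin{enumerate}[label=\alph*)]
\item For $f\in C(K)$ and $k\in\N$, there is $F\in\CalR^d_{20dk}$ with $\|f-F\|_K\le0.49^k\,\|f\|_K$.
\item The set $\CalR_4^d$ is dense in $L^p(\mu)$ for every finite Borel measure $\mu$ on $K$ and every $p\in[1,\infty)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $f\in C(K)$ with $\|f\|_K\le1$, let $\eps>0$, and choose $\nu$ as in Lemma~\ref{lem:bounded}. For $r\ge2$, let $\omega_1,\dots,\omega_r$ be the $r$-th roots of unity, and let $\eta$ be half of their minimal distance. Set $K_j:=K(\nu,\omega_j,\eta)$ and let $G_j$ be the corresponding function from the lemma. For given $z$ and a given coordinate $z_\ell$, at most one $j$ satisfies $|1-\omega_je^{i\nu\Im z_\ell}|<\eta$. Thus each $z\in K$ lies outside at most $d$ of the sets $K_j$.

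a) For $r=5d$ and $\eps=0.005$, the average of the $G_j$ belongs to $\CalR^d_{20d}$. On $K$ it differs from $f$ by at most $\eps+(1+\sqrt2)/5<0.49$. By scaling, this proves the case $k=1$ for all $f\in C(K)$. Applying that case repeatedly to the remainder proves the claim.

b) Some $j$ satisfies $\mu(K\setminus K_j)\le\frac dr\,\mu(K)$. For this $j$,
\[
 \int_K|G_j-f|^p\,d\mu\le\mu(K)\,\big(\eps^p+3^pd/r\big),
\]
which is arbitrarily small. It remains to note that $C(K)$ is dense in $L^p(\mu)$.
\end{proof}

\subsection{Sufficiency for two hidden layers}

We first record what a single layer can do if the activation function is smooth.

\begin{lemma}\label{lem:blocks}
Let $\sigma:\CC\to\CC$ be smooth.
\begin{enumerate}[label=\alph*)]
\item If $\del\sigma\not\equiv0$, then $u\mapsto u$ is $(2)$-approximable. If $\delbar\sigma\not\equiv0$, then so is $u\mapsto\bar u$.
\item The map $(u,v)\mapsto uv$ is $(8)$-approximable if $\del^2\sigma\not\equiv0$. The same holds for $\overline{uv}$ if $\delbar^2\sigma\not\equiv0$, and for $u\bar v$ if $\del\delbar\sigma\not\equiv0$.
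\item If $\del^m\sigma\not\equiv0$ for all $m$, then every entire function on $\CC^d$ is $(\infty)$-approximable. If $\delbar^m\sigma\not\equiv0$ for all $m$, then so is the conjugate of every entire function.
\end{enumerate}
\end{lemma}

\begin{proof}
In a) and b), the limits are taken as $\delta\downarrow0$. They are locally uniform by \eqref{eq:taylor}, and $b$ is chosen so that the relevant derivative is nonzero.

a) We have
\begin{align*}
 \frac{\sigma(b+\delta u)-i\sigma(b+i\delta u)-(1-i)\sigma(b)}{2\delta}&\to\del\sigma(b)\,u,\\
 \frac{\sigma(b+\delta u)+i\sigma(b+i\delta u)-(1+i)\sigma(b)}{2\delta}&\to\delbar\sigma(b)\,\bar u .
\end{align*}

b) Let $\zeta=e^{2\pi i/8}$, and insert $w=\delta(\zeta^ku+\zeta^{2k}v)$ into \eqref{eq:taylor}. The monomials $uv$ and $\overline{uv}$ carry the factors $\zeta^{3k}$ and $\zeta^{-3k}$. Every other monomial of degree at most two carries a factor $\zeta^{sk}$ with $s\in\{0,\pm1,\pm2,\pm4\}$. Hence
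\[
 \frac1{8\delta^2}\sum_{k=0}^7\zeta^{-3k}\,\sigma\big(b+\delta(\zeta^ku+\zeta^{2k}v)\big)\to\del^2\sigma(b)\,uv .
\]
With the weights $\zeta^{3k}$, the limit is $\delbar^2\sigma(b)\,\overline{uv}$. For $w=\delta(\zeta^ku+\zeta^{-2k}v)$, the factors $\zeta^{3k}$ and $\zeta^{-3k}$ belong to $u\bar v$ and $\bar uv$, and the other exponents are as before. The weights $\zeta^{-3k}$ then give the limit $\del\delbar\sigma(b)\,u\bar v$.

c) For all $b\in\CC$, the function
$u\mapsto\del^m\sigma(b)\,u^m=\del_w^m\big|_{w=0}\,\sigma(b+wu)$
is a locally uniform limit of difference quotients, and hence is $(\infty)$-approximable; see \cite[Lemma 4.2]{V}. Under the first hypothesis, all functions $z\mapsto(a^Tz)^m$ with $a\in\CC^d$ are therefore $(\infty)$-approximable. They span the holomorphic polynomials, which are dense in the entire functions. The second assertion follows in the same way from $\delbar^m\sigma(b)\,\bar u^m=\delbar_w^m\big|_{w=0}\,\sigma(b+wu)$.
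\end{proof}

If $\sigma$ is not polyharmonic, the first layer is already universal, and the second only has to pass on its result. Since $\sigma$ may be nowhere differentiable, even this needs an argument, which is given in Appendix~\ref{app}.

\begin{lemma}\label{lem:transmit}
Let $\sigma:\CC\to\CC$ be continuous and nonconstant, and let $\eps>0$. There are continuous paths $\gamma_1,\dots,\gamma_6:[0,1]\to\CC$ and numbers $a_0,\dots,a_6\in\CC$ such that
\[
 \Big|a_0+\sum_{j=1}^6a_j\,\sigma(\gamma_j(t))-t\Big|\le\eps\qquad\text{for all }t\in[0,1].
\]
\end{lemma}

\begin{proposition}\label{prop:realize}
Let $\sigma$ be continuous and satisfy condition (iii) of Theorem~\ref{thm:two}. For $d\in\N$ and $M\ge2$, every $F\in\CalR_M^d$ is $(\infty,8M)$-approximable.
\end{proposition}

\begin{proof}
\textbf{Case 1} \emph{($\sigma$ is harmonic):}
Write $\sigma=g+\bar h$ with $g,h$ entire. By (iii), neither $g$ nor $h$ is a polynomial. Thus both hypotheses of Lemma~\ref{lem:blocks}\,c) hold, and the first layer supplies all entire functions and their conjugates. Moreover $\del^2\sigma=g''\not\equiv0$, so each of the $M$ products in $F$ can be formed by eight neurons of the second layer.

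\medskip\noindent
\textbf{Case 2} \emph{($\sigma$ is polyharmonic, but not harmonic):}
Now $(u,v)\mapsto u\bar v$ is $(8)$-approximable. For entire $f,g$, at least one of the pairs $(f,g)$ and $(\bar g,\bar f)$ is $(\infty)$-approximable, by \eqref{eq:alternative} and Lemma~\ref{lem:blocks}\,c). Inserting either pair into $u\bar v$ gives $f\bar g$.

\medskip\noindent
\textbf{Case 3} \emph{($\sigma$ is not polyharmonic):}
On a given compact set, $F$ is a complex-affine function of two continuous functions $t_1,t_2:\CC^d\to[0,1]$. With the paths from Lemma~\ref{lem:transmit}, the twelve functions $\gamma_j\circ t_i$ are $(\infty)$-approximable by (V1). Using them as inputs of the second layer, we see that $F$ is $(\infty,12)$-approximable. Finally, $12\le8M$.
\end{proof}

Together with Theorem~\ref{thm:rank}, Proposition~\ref{prop:realize} proves the implication (iii)$\Rightarrow$(ii) of Theorem~\ref{thm:two} for every $d\in\N$. Together with Proposition~\ref{prop:small}, it proves Theorem~\ref{thm:small}.

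\subsection{Necessity for two hidden layers}

The implication (ii)$\Rightarrow$(i) of Theorem~\ref{thm:two} is trivial, and polynomials in $z,\bar z$ violate (i) by (V2). The following result therefore completes the proof of that theorem. The dimension count in its second step is of a kind that is standard in the theory of D-finite functions; compare \cite{Li}.

\begin{theorem}\label{thm:necessary}
Let $\sigma=g+\bar p$ or $\sigma=\bar g+p$, with $g$ entire and $p\in\CC[z]$. Let $d\ge2$ and $n\in\N$. Then $f(z)=e^{|z|^2}$ has positive distance from $\NN_\sigma^d(\infty,n)$ in $L^1(B)$, where $B$ is the unit ball of $\CC^d$.
\end{theorem}

\begin{proof}
Choose $k\in\N$ with $k\ge\deg p$, and set $m:=k^2+1$. For an entire function $\varphi$ on $\CC$, let $\varphi^*$ be the entire function $\zeta\mapsto\overline{\varphi(\bar\zeta)}$.

\medskip\noindent
\textbf{Step 1} \emph{(The form of the networks):}
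Let $\Phi\in\NN_\sigma^d(\infty,n)$. If $\sigma=g+\bar p$, the input of the $j$-th neuron of the second layer is $u_j+\overline{q_j}$, where $u_j$ is entire on $\CC^d$ and $q_j$ is a holomorphic polynomial of degree at most $k$. The output of this neuron is
\[
 g(u_j+\overline{q_j})+p^*(\overline{u_j}+q_j).
\]
If $\sigma=\bar g+p$, the input has the form $\overline{u_j}+q_j$, and the output is $g^*(u_j+\overline{q_j})+p(\overline{u_j}+q_j)$.

In either case, the second summand is a polynomial in $z$ of degree at most $k^2$ with antiholomorphic coefficients. It is annihilated by $\del_1^m$. Since $\del_1\overline{q_j}=0$, it follows that
\begin{equation}\label{eq:form}
 \del_1^m\Phi(z)=\sum_{j=1}^nH_j\big(z,\overline{q_j(z)}\big)
\end{equation}
with entire functions $H_j=H_j(z,t)$ on $\CC^d\times\CC$.

\medskip\noindent
\textbf{Step 2} \emph{(A linear equation of bounded complexity):}
Let $\CalD_N$ be the space of operators
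\[
 D=\sum_{|\alpha|,|\beta|\le N}c_{\alpha\beta}\,\bar z^\alpha\,\delbar^\beta,\qquad c_{\alpha\beta}\in\CC,
\]
normed by the Euclidean norm of $(c_{\alpha\beta})$. We claim that there is $N=N(n,k,d)$ such that every $\Phi\in\NN^d_\sigma(\infty,n)$ satisfies $D\del_1^m\Phi\equiv0$ for some nonzero $D\in\CalD_N$.

The chain rule and induction on $|\beta|$ give
\[
 \delbar^\beta\big[H_j(z,\overline{q_j})\big]=\sum_{s=0}^{|\beta|}B_{j,\beta,s}(\bar z)\,\frac{\partial^sH_j}{\partial t^s}(z,\overline{q_j}),
\]
where the $B_{j,\beta,s}$ are polynomials of degree at most $k|\beta|$. By \eqref{eq:form}, for $D\in\CalD_N$ we thus have
\[
 D\del_1^m\Phi=\sum_{j=1}^n\sum_{s=0}^NC_{j,s}(\bar z)\,\frac{\partial^sH_j}{\partial t^s}(z,\overline{q_j}).
\]
Here the $C_{j,s}$ are polynomials of degree at most $(k+1)N$ that depend linearly on $(c_{\alpha\beta})$. Requiring all of them to vanish amounts to
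\[
 n\,(N+1)\binom{(k+1)N+d}{d}=O(N^{d+1})
\]
homogeneous linear equations in $\binom{N+d}{d}^2\ge N^{2d}/(d!)^2$ unknowns. Since $d\ge2$, we have $2d>d+1$. Hence there is a nonzero solution once $N$ is large in terms of $n,k,d$.

\medskip\noindent
\textbf{Step 3} \emph{(Passing to the limit):}
Suppose that $\Phi_\ell\in\NN_\sigma^d(\infty,n)$ and $\Phi_\ell\to f$ in $L^1(B)$. Choose $D_\ell\in\CalD_N$ of norm one with $D_\ell\del_1^m\Phi_\ell\equiv0$. After passing to a subsequence, $D_\ell\to D\neq0$. If $\varphi$ is a test function supported in the interior of $B$, then $(D_\ell\del_1^m)^t\varphi\to(D\del_1^m)^t\varphi$ uniformly, where ${}^t$ denotes the formal transpose. Thus
\[
 \int_Bf\cdot(D\del_1^m)^t\varphi=\lim_{\ell\to\infty}\int_B\Phi_\ell\cdot(D_\ell\del_1^m)^t\varphi=0 ,
\]
so $D\del_1^mf=0$ on $B$. On the other hand, $\del_1^mf=\bar z_1^mf$ and $\delbar_j(f\psi)=f\cdot(\delbar_j+z_j)\psi$. With the coefficients $c_{\alpha\beta}$ of $D$, this gives
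\[
 f^{-1}D\del_1^mf=\sum_{\alpha,\beta}c_{\alpha\beta}\,\bar z^\alpha\,(\delbar+z)^\beta\,\bar z_1^m .
\]
The right-hand side is a polynomial in $z,\bar z$. Let $r$ be the largest $|\beta|$ for which some $c_{\alpha\beta}$ is nonzero. The part of degree $r$ in $z$ is
$\sum_{|\beta|=r}\sum_\alpha c_{\alpha\beta}\,z^\beta\bar z^\alpha\bar z_1^m$, which is not the zero polynomial. This is a contradiction.
\end{proof}

The assumption $d\ge2$ was used only in Step 2. The next example shows that it cannot be dropped.

\begin{example}\label{ex:one}
Let $d=1$ and $\sigma(z)=g(z)+\bar z$.

a) For $g=\exp$, no class $\NN_\sigma^1(\infty,n)$ is universal. Indeed, the inputs of the second layer have the form $u_j+\lambda_j\bar z$ with $u_j$ entire. Hence $\del^2\Phi=\sum_jv_j\,e^{\lambda_j\bar z}$ with $v_j$ entire. This function is annihilated by $\prod_j(\delbar-\lambda_j)\in\CalD_n\setminus\{0\}$, and Step 3 above applies.

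b) By a theorem of Birkhoff \cite{Bi}, there is an entire function $g$ whose translates $g(b+\cdot)$, $b\in\CC$, are dense in the space of entire functions. For this $g$, the class $\NN_\sigma^1(\infty,6)$ is universal.

To see this, let $K\subset\CC$ be compact, $f\in C(K)$ and $\eps>0$, and write $y=\Im z$. Lemma~\ref{lem:runge} gives $\nu$ and polynomials $h_\pm$ with $|h_\pm-f|\le\eps$ on $K(\nu,\pm1,1)$. The two open sets $\{y:|1\mp e^{i\nu y}|>1\}$ cover $\R$. If $\chi_\pm$ is a subordinate continuous partition of unity, then $\sum_\pm\chi_\pm(y)h_\pm(z)$ is within $\eps$ of $f$ on $K$.

We now make three successive approximations, each with arbitrarily small error on $K$. First, replace $\chi_\pm$ by the derivative of a polynomial $Q_\pm$. Second, replace $Q_\pm'(y)h_\pm$ by $\delta^{-1}[Q_\pm(y+\delta h_\pm)-Q_\pm(y)]$ with small $\delta>0$. Third, with $\delta$ fixed, replace $Q_\pm$ by a translate $g(b_\pm+\cdot)$. The resulting function is
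\[
 \sum_\pm\frac{\sigma(b_\pm+y+\delta h_\pm)-\sigma(b_\pm+y)}{\delta}\;-\;\overline{h_++h_-}\,.
\]
By Lemma~\ref{lem:blocks}\,a) and c), the first layer supplies $y$ and $h_\pm$. The sum uses four neurons of the second layer, and the conjugation uses two more.
\end{example}

\subsection{Sufficiency for deeper networks}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:deep}]
Since $\sigma$ is critical, it is smooth, $\del\sigma\not\equiv0$, $\delbar\sigma\not\equiv0$, and \eqref{eq:alternative} holds. By Lemma~\ref{lem:blocks}, both $u$ and $\bar u$ are $(2)$-approximable, and at least one of $uv$ and $\overline{uv}$ is $(8)$-approximable. Combining parts a) and c) of that lemma, we also see that every entire function, and the conjugate of every entire function, is $(\infty,2)$-approximable.

\medskip\noindent
\textbf{Step 1} \emph{(Three hidden layers):}
For entire $f,g$, both pairs $(f,\bar g)$ and $(\bar f,g)$ are $(\infty,4)$-approximable. Applying $uv$ to the first pair, or $\overline{uv}$ to the second, shows that $f\bar g$ is $(\infty,4,8)$-approximable. By Theorem~\ref{thm:rank}, the class $\NN_\sigma^d(\infty,4M_d,8M_d)$ is universal.

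\medskip\noindent
\textbf{Step 2} \emph{(Linear width):}
Let $W:=48d+32=16(3d+2)$. We say that layer $\ell$ \emph{provides} a finite list of functions if the tuple of these functions and their conjugates is $(\infty,W,\dots,W)$-approximable with $\ell$ hidden layers. In that case, layer $\ell$ also provides all affine combinations of the functions and their conjugates. Moreover, layer $\ell+1$ provides any $3d+2$ products of two such combinations. Indeed, applying the available multiplication to $(u,v)$ and to $(\bar u,\bar v)$ yields both $uv$ and $\overline{uv}$ with $16$ neurons.

It suffices to provide the function $F=\frac1{d+1}\sum_j\Pi(\omega_j)G_j$ from \eqref{eq:F}. The $E_k$ and $G_j$ are linear combinations of $d+2(d+1)=3d+2$ functions of the form $e^{i\Re h}$ and their conjugates. Layer $2$ provides the corresponding $6d+4$ entire functions $e^{\pm ih/2}$, since $4(6d+4)\le W$. By \eqref{eq:unimodular}, layer $3$ provides all $E_k$ and $G_j$.

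Next, multiply the $d$ polynomials $1-tE_k$ in pairs, in $\lceil\log_2d\rceil$ rounds with one layer per round. A polynomial without a partner is multiplied by $1$. By interpolation, the coefficients of a product of polynomials in $t$ of degrees $a$ and $b$ are linear combinations of $a+b+1$ products of their values at fixed points. In each round the degrees add up to $d$, so at most $2d$ products are needed. Another $d+1$ products $G_j\cdot1$ carry the $G_j$ along.

Thus layer $3+\lceil\log_2d\rceil$ provides all $\Pi(\omega_j)$ and $G_j$, and the following layer provides $F$. In total, $\lceil\log_2d\rceil+3$ layers follow the first.
\end{proof}

\subsection{Necessity of linear width}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:deep}]
Since $\sigma$ is harmonic, the inputs of the second hidden layer of $\Phi$ have the form $u_j+\overline{v_j}$, $j=1,\dots,n$, with $u_j,v_j$ entire on $\CC^d$. Hence $\Phi$ is constant on
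\[
 Z:=\{z\in\CC^d\ :\ u_j(z)=u_j(0)\text{ and }v_j(z)=v_j(0)\text{ for all }j\}.
\]
This analytic set is defined by $2n<d$ equations, so it has positive dimension at $0$. If it missed the unit sphere, then $Z\cap B$ would be a compact analytic subset of $\CC^d$, and hence finite \cite{C}. Therefore $\Phi(z^*)=\Phi(0)$ for some $z^*$ with $|z^*|=1$. Since $f(0)=1$ and $f(z^*)=-1$, we obtain $\|f-\Phi\|_B\ge1$.
\end{proof}

\appendix
\section{Postponed proofs}\label{app}

\subsection{A consequence of the mountain climbing theorem}

We use the following theorem of Homma \cite{Ho}. Let $\varphi_1,\varphi_2:[0,1]\to[0,1]$ be continuous, fix $0$ and $1$, and be constant on no interval. Then there is a path from $(0,0)$ to $(1,1)$ in $[0,1]^2$ along which $\varphi_1(s)=\varphi_2(s')$.

If intervals of constancy are allowed, there is still, for each $\delta>0$, such a path along which $|\varphi_1(s)-\varphi_2(s')|\le\delta$. This follows by applying the theorem to Bernstein polynomials of $\varphi_1$ and $\varphi_2$, which map $[0,1]$ into itself and fix $0$ and $1$.

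\begin{lemma}\label{lem:climb}
Let $\varphi:[0,1]\to\R$ be continuous with $\varphi(0)=0$ and $\varphi(1)=1$, and let $\delta>0$. There are continuous $\alpha,\beta:[0,1]\to[0,1]$ with $|\varphi(\alpha(t))+\varphi(\beta(t))-t|\le\delta$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
Restrict $\varphi$ to the interval between the first point where it equals $1$ and the last zero before that point. After reparametrizing, we may thus assume $0\le\varphi\le1$. Choose an integer $N\ge3/\delta$, put $c_i:=i/N$, and let $x_i$ be the first point where $\varphi=c_i$. Then $0=x_0<x_1<\dots<x_N$.

Fix $i<N$. On $[x_i,x_{i+1}]$ we have $\varphi\le c_{i+1}$. Hence the function $\theta:=\max\{c_i-\varphi,0\}$ satisfies $|\varphi+\theta-c_i|\le1/N$ on this interval, and it vanishes at both endpoints. We claim that there is a path from $(x_i,0)$ to $(x_{i+1},0)$ in $[x_i,x_{i+1}]\times[0,1]$ along which
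\[
 |\theta(s)-\varphi(s')|\le1/N .
\]
If $\theta\equiv0$, take the straight segment. Otherwise, let $x^*$ be a maximum point of $\theta$, and let $y$ be the first point where $\varphi=\theta(x^*)$. After rescaling, the approximate form of Homma's theorem applies to $\theta|_{[x_i,x^*]}$ and $\varphi|_{[0,y]}$. It gives a suitable path from $(x_i,0)$ to $(x^*,y)$. Applied to $\theta|_{[x^*,x_{i+1}]}$, traversed backwards, it gives one from $(x_{i+1},0)$ to $(x^*,y)$. Joining these paths proves the claim.

Along the resulting path, $|\varphi(s)+\varphi(s')-c_i|\le2/N$. Parametrize it by $t\in[c_i,c_{i+1}]$, and concatenate over $i$. This defines $(\alpha,\beta)$, and the error is at most $3/N\le\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transmit}}

\begin{proof}
Choose $b_0,b_1\in\CC$ with $\sigma(b_0)\ne\sigma(b_1)$, and define
\[
 \psi(t):=\frac{\sigma(b_0+t(b_1-b_0))-\sigma(b_0)}{\sigma(b_1)-\sigma(b_0)}\qquad(t\in[0,1]).
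\]
Then $\psi(0)=0$ and $\psi(1)=1$. Let $A:=1+\max|\Im\psi|$ and $\delta:=\eps/(1+8A)$.

We first cancel the imaginary part of $\psi$. Lemma~\ref{lem:climb}, applied to $\Re\psi$, gives a function $\Theta=\psi\circ\alpha+\psi\circ\beta$ with $|\Re\Theta(t)-t|\le\delta$. Set
\[
 \psi_1(t):=\psi(t)-2iA\Big[\Theta\Big(\frac12+\frac{\Im\psi(t)}{2A}\Big)-\Theta\Big(\frac12\Big)\Big].
\]
Then $|\Im\psi_1|\le4A\delta$. The bracket vanishes at $t=0$ and $t=1$, so $\psi_1(0)=0$ and $\psi_1(1)=1$.

Now Lemma~\ref{lem:climb}, applied to $\Re\psi_1$, gives $\alpha_1,\beta_1$ with
\[
 |\psi_1(\alpha_1(t))+\psi_1(\beta_1(t))-t|\le\delta+8A\delta=\eps .
\]
The function $\psi_1$ is an affine combination of three functions $\sigma\circ\gamma$ with continuous paths $\gamma$. Hence $\psi_1\circ\alpha_1+\psi_1\circ\beta_1$ is an affine combination of six such functions.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}

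\bibitem{Bi} G.~D. Birkhoff. D\'emonstration d'un th\'eor\`eme \'el\'ementaire sur les fonctions enti\`eres. \emph{C. R. Acad. Sci. Paris}, 189:473--475, 1929.

\bibitem{B} C.~J. Bishop. Approximating continuous functions by holomorphic and harmonic functions. \emph{Trans. Amer. Math. Soc.}, 311:781--811, 1989.

\bibitem{CWW} Z.~Cheng, L.-L. Wang, and Z.~Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.

\bibitem{C} E.~M. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.

\bibitem{DL} J.~P. D'Angelo and J.~Lebl. Pfister's theorem fails in the Hermitian case. \emph{Proc. Amer. Math. Soc.}, 140, 2012. arXiv:1010.3215.

\bibitem{GJM} P.~Geuchen, T.~Jahn, and H.~Matt. Universal approximation with complex-valued deep narrow neural networks. arXiv:2305.16910.

\bibitem{GV} P.~Geuchen and F.~Voigtlaender. Optimal approximation using complex-valued neural networks. In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2303.16813.

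\bibitem{Ho} T.~Homma. A theorem on continuous functions. \emph{K\=odai Math. Sem. Rep.}, 4:13--16, 1952.

\bibitem{H} X.~Huang. On a linearity problem for proper holomorphic maps between balls in complex spaces of different dimensions. \emph{J. Differential Geom.}, 51:13--33, 1999.

\bibitem{I} A.~J. Izzo. Uniform algebras generated by holomorphic and pluriharmonic functions on strictly pseudoconvex domains. \emph{Pacific J. Math.}, 171(2), 1995.

\bibitem{KL} P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. In \emph{Conference on Learning Theory}, 2020.

\bibitem{K} A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114:953--956, 1957.

\bibitem{LLPS} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

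\bibitem{Li} L.~Lipshitz. The diagonal of a D-finite power series is D-finite. \emph{J. Algebra}, 113:373--378, 1988.

\bibitem{MP} V.~Maiorov and A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 25:81--91, 1999.

\bibitem{PW} J.~Park and S.~Wojtowytsch. Qualitative neural network approximation over $\R$ and $\CC$: Elementary proofs for analytic and polynomial activation. arXiv:2203.13410, 2022.

\bibitem{V} F.~Voigtlaender. The universal approximation theorem for complex-valued neural networks. \emph{Appl. Comput. Harmon. Anal.}, 64:33--61, 2023. arXiv:2012.03351.

\bibitem{Y} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, 2018.

\end{thebibliography}
}

\end{document}
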